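# Tight Bounds on Shuffles, Random Access, and Sampling Bits for Finite-Sum Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's switching regularization solves a monotone inclusion with $n$ mean-square $L$-Lipschitz, possibly nonmonotone components in $O(n+\sqrt n\,\kappa)$ evaluations. Here $\kappa=LR/\varepsilon$, $R$ bounds the initial distance to a solution, and $\varepsilon$ is the target residual. The method draws fresh independent indices throughout. We determine what is lost when this sampling is restricted, up to universal constants and in the dimension-free worst case.

Suppose a method makes $P\ge3$ sequential passes, uses $K\le P$ successive orders, and has random access to $r$ components in each pass, where $n\ge4$ and $1\le r\le n/2$. The minimax expected residual is
$$\Theta\!\left(\frac{LR}{P\sqrt r+P^{3/4}(nrK)^{1/4}}\right),$$
and $r=0$ has the same order as $r=1$. In particular, a single shuffle without random access needs $\Theta(1+\min\{\kappa,\kappa^{4/3}n^{-1/3}\})$ passes. If the indices are chosen independently of the oracle responses, a budget of $Q$ evaluations requires exactly the order $\kappa\log(n\kappa/Q)$ of sampling bits, for $Q$ between suitable constant multiples of $n+\sqrt n\,\kappa$ and $n\kappa$. Both lower bounds hold on unconstrained affine instances, with no span restriction.

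## 1 Introduction

We study the inclusion
$$0\in F(x)+G(x),\qquad F=\frac1n\sum_{i=1}^nF_i,\tag{1}$$
with a monotone mean $F$, mean-square $L$-Lipschitz components, and a maximally monotone $G$. Starting within distance $R$ of a solution, a method must return $y$ and $g\in G(y)$ with $\mathbb E\|F(y)+g\|\le\varepsilon$. Write $\kappa=LR/\varepsilon$.

Zhou [19] attains this with $O(n+\sqrt n\,\kappa)$ evaluations and proves the count optimal for linear-span algorithms. The method also uses unrestricted random access to the components and new random bits for every sample. The lower bound in [19] does not show whether either resource can be reduced. The mean of its chain instance is $L/\sqrt n$-Lipschitz, so deterministic sequential passes already solve that instance at the optimal rate.

We give matching upper and lower bounds for both resources; see Table 1. Three consequences follow.

- The residual $O(LR/(P\sqrt n))$, which independent sampling reaches with $O(nP)$ evaluations, requires random access to $\Omega(n)$ components per pass. No choice of orders avoids this.
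- Let $r\ge1$. For $P\le nK/r$, the number of orders $K$ and the amount of random access $r$ matter only through their product. Beyond that point, the bound does not depend on $K$.
- For large $n$ and $\kappa$, an index sequence chosen in advance needs $\Theta(\kappa\log\min\{n,\kappa\})$ bits to attain Zhou's rate.

The lower bounds come from one reduction. It takes a mean-zero function on words that equals one on every subsequence of the method's indices, and builds an affine instance from it. The mean of the instance is an ordinary shift chain. Its component fluctuations cancel the signal along every sequence of components that the method can apply.

**Table 1.** Complexity under Assumption 1, for $n\ge4$, $\kappa\ge2$, and $1\le r\le n/2$. In rows 2–4, the cost is $n$ times the number of passes. The last row counts bits and holds in the range of Corollary 6(b).

| Access to components | Order of the cost | Reference |
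|---|---|---|
| Independent sampling | $n+\sqrt n\,\kappa$ | [19] |
| New order in every pass, cache of size $r$ | $n+n^{3/4}r^{-1/4}\kappa$ | **Corollary 6(a)** |
| One order, no cache | $n+\min\{n\kappa,\ n^{2/3}\kappa^{4/3}\}$ | **Corollary 6(a)** |
| One order, cache of size $r$ | $n+\min\{nr^{-1/2}\kappa,\ n^{2/3}r^{-1/3}\kappa^{4/3}\}$ | **Corollary 6(a)** |
| $Q$ indices chosen in advance | $\kappa\log(n\kappa/Q)$ bits | **Corollary 6(b)** |

## 2 Preliminaries

### 2.1 Problem setup

We write $[n]=\{1,\dots,n\}$, $J_A=(I+A)^{-1}$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The assumption is that of [19].

**Assumption 1.** The map $F:\mathbb R^d\to\mathbb R^d$ is monotone, $G$ is maximally monotone, and
$$\frac1n\sum_{i=1}^n\|F_i(x)-F_i(y)\|^2\le L^2\|x-y\|^2\qquad\text{for all }x,y.$$
Some solution $u^*$ of (1) lies within distance $R$ of the initial point $u_0$. The bounds $L,R$ are known.

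**Methods.** A method chooses indices, query points, and its output by arbitrary measurable randomized rules. Resolvents of $G$, arithmetic, and storage of responses are free. The number of component evaluations is bounded by some finite $Q$ that does not depend on $d$. Our pass bounds hold however large $Q$ is. The *index sequence* of a run lists the queried components in order.

**Passes.** An index sequence is a *pass* with order $\pi$ and *cache* $\mathcal C\subseteq[n]$ if deleting its entries in $\mathcal C$ leaves a sequence that is nondecreasing in the order $\pi$ of $[n]$. Thus cached components are available throughout the pass. Every other component is available during a single visit, in which it may be evaluated any number of times.

A *$(P,K,r)$-method* is one whose index sequence is always a concatenation of at most $P$ passes, with caches of size at most $r$ and at most $K-1$ changes of order. Each pass may have its own cache. Orders and caches may depend on the responses. We put
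$$\bar r=\max\{r,1\},\qquad \Gamma=P\sqrt{\bar r}+P^{3/4}(n\bar rK)^{1/4}.$$

**Sampling bits.** A method uses *$b$ sampling bits* if its index sequence always belongs to a list of at most $2^b$ sequences fixed before the instance is chosen. This covers every method that generates its indices from a $b$-bit seed independently of the responses. The query points may use unlimited further randomness.

### 2.2 Examples

Random reshuffling has $K=P$ and $r=0$. Shuffle-once and cyclic methods have $K=1$ and $r=0$. A full evaluation of $F$ takes one pass in any order.

Any $n$ consecutive queries form a pass whose cache consists of the components queried more than once. There are at most $n/2$ of these. Hence every method with $nP$ evaluations is a $(P,P,\lfloor n/2\rfloor)$-method, and $r$ interpolates between sampling without replacement and unrestricted access.

### 2.3 Related work

**Variance reduction and lower bounds.** Alacaoglu and Malitsky [1] obtained the $\sqrt n$ rate for gap functions. Cai, Alacaoglu, and Diakonikolas [3] obtained it for residuals up to logarithms, which Zhou [19] removed. Han, Xie, and Zhang [10] prove finite-sum minimax lower bounds for span methods. Woodworth and Srebro [18] separate deterministic from randomized finite-sum minimization.

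**Shuffling.** Lower bounds for particular shuffled iterations appear in [4, 5, 15]. De Sa [8] gives examples where reshuffling slows SGD. A recent survey [9] notes that all the lower bounds it collects are specific to an algorithm. A bound for a class of shuffling methods in nonconvex minimization appears in [12].

For variational inequalities with Lipschitz, $\mu$-strongly monotone components, Medyakov et al. [13] state an $\widetilde O(nL^2/\mu^2)$ bound for shuffled variance reduction and ask whether independent sampling can be matched. Their component assumptions are stronger than ours, so our lower bound does not settle their case. We know of no published result that determines the dependence on $K$, $r$, or $b$ for (1).

**Techniques.** Our inner routine is the later phase of [19], with its stage solver replaced by a minibatch version of Tseng's method [17]. The outer loop combines the potential of Lee and Kim [11] with a relative error condition in the style of Solodov and Svaiter [16]. Pairwise independent sampling is from Chor and Goldreich [7].

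The lower bound uses the standard degree decomposition on product spaces [14, Chapter 8]. Its two degree-raising steps are in the spirit of dual polynomial constructions [2]. Reducing adaptive algorithms to Krylov methods by a random rotation is a known technique; see Chewi et al. [6]. We prove the versions that we need.

## 3 Algorithm and Complexity

### 3.1 A routine with a short list of indices

A *$\theta$-routine* receives a point $x$ and the resolvents of a maximally monotone $B$ such that $F+B$ has a zero $z$. It returns $y$ and $g\in B(y)$ satisfying, conditionally on the past,
$$\mathbb E\|F(y)+g\|^2\le\theta^2\|x-z\|^2.$$
The step $y=J_{B/L}(x-F(x)/L)$, $g=L(x-y)-F(x)$ is a deterministic $6L$-routine, because $\|y-z\|\le2\|x-z\|$ and $\|F(y)+g\|\le2L\|x-y\|$.

**Lemma 1.** *There is a universal $C_0\ge1$ such that, for every power of two $q\ge1$, a $(4L/q)$-routine of the following form exists. It evaluates $F$ once, processes a list of at most $C_0q^2$ indices in order with two evaluations per index, and evaluates $F$ once more. The list consists of at most $C_0q$ batches of fixed sizes. It suffices that the batches are independent and that the indices within a batch are uniform and pairwise independent.*

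### 3.2 The anchored outer loop

**Algorithm 1.** Given a $\theta$-routine, set $\gamma=4\theta$, $y_0=u_0$, and $a_0=0$. For $j=1,\dots,M$:

1. Set $c_j=(u_0+(j-1)y_{j-1})/j$ and $x_j=c_j-a_{j-1}/(j\gamma)$.
2. Call the routine at $x_j$ with $B=G+\gamma(I-c_j)$, obtaining $(y_j,\tilde g_j)$.
3. Set $g_j=\tilde g_j-\gamma(y_j-c_j)\in G(y_j)$ and $a_j=j(F(y_j)+g_j)$.

Return $(y_M,g_M)$. The last vector $a_M$ need not be computed.

**Lemma 2.** *Algorithm 1 satisfies $\|F(y_M)+g_M\|_{L^2}\le8\theta R/M$.*

### 3.3 How the calls use the oracle

Conditioning an index list on an event of probability at least $1/2$ increases $\theta$ by at most $\sqrt2$. Lemma 2 needs only a conditional guarantee for each call, so this factor does not accumulate.

Suppose that $h$ calls share an order and each draws $k$ indices. A call sees at most $hk^2/n$ previously drawn indices on average. We place these in the cache and read the new indices from the shuffled order. This permits $k$ of order $\bar r+\sqrt{n\bar r/h}$. To save bits instead, we generate each batch from two random field elements.

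### 3.4 Complexity guarantee

**Theorem 3 (Upper bound).** *Under Assumption 1, the following hold with a universal constant $C$.*

*(a) Let $n\ge4$, $P\ge3$, $1\le K\le P$, and $0\le r\le n/2$. Some $(P,K,r)$-method attains $\|F(y)+g\|_{L^2}\le CLR/\Gamma$. It uses independent uniformly random orders and at most $n$ evaluations per pass.*

*(b) Let $C(n+\sqrt n\,\kappa)\le Q\le n\kappa/C$. Some method attains $\|F(y)+g\|_{L^2}\le\varepsilon$ with at most $Q$ evaluations and $C\kappa\log_2(n\kappa/Q)$ fair random bits. Its indices do not depend on the responses.*

Appendix A proves the two lemmas, and Appendix B proves the theorem.

## 4 Lower Complexity Bound

In this section, an *affine instance* satisfies Assumption 1 with $G=0$, $u_0=0$, and affine components. Its dimension may depend on the parameters and on $Q$.

**Theorem 4 (Lower bound).**

*(a) Let $n\ge4$, $1\le K\le P$, and $0\le r\le n/2$. Every $(P,K,r)$-method has $\mathbb E\|F(y)\|\ge cLR/\Gamma$ on some affine instance, where $c>0$ is universal.*

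*(b) Let $\kappa\ge20$. If a method with at most $Q$ evaluations and $b$ sampling bits has $\mathbb E\|F(y)\|\le\varepsilon$ on every affine instance, then*
$$b\ge\frac{\kappa}{40}\log_2\frac{n\kappa}{40eQ}-1.$$

The proof, in Appendix C, uses functions on the set $[n]^s$ of *words*. Their means and $L^2$ norms are taken under the uniform distribution. Let $E_{k,i}$ substitute $i$ for the $k$th variable, and let $E_k=n^{-1}\sum_iE_{k,i}$ average over that variable. The $E_k$ are commuting orthogonal projections. Define
$$\mathcal L=\sum_{k=1}^s(I-E_k),\qquad \mathsf T_\rho=\prod_{k=1}^s\big(E_k+\rho(I-E_k)\big).$$
The *degree-$j$ part* of a function is its component in the eigenspace of $\mathcal L$ with eigenvalue $j$. The operator $\mathsf T_\rho$ multiplies this part by $\rho^j$, and it preserves nonnegativity for $0\le\rho\le1$. Subsequences need not be contiguous.

**Definition.** Let $s,D\ge1$ be integers and let $0<\rho\le1\le\alpha$. An *$(s,D,\rho,\alpha)$-witness* for a family $\mathcal S$ of index sequences is a map $\Phi$ from $[n]^s$ to a Euclidean space with two properties.

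1. $\|\mathsf T_\rho\Phi\|\le\alpha^D$.
2. For each $\iota\in\mathcal S$ there is a vector $v$ with $\|v\|\le1$ such that $\psi=\langle v,\Phi\rangle$ has no part of degree below $D$ and equals $1$ on every length-$s$ subsequence of $\iota$.

**Proposition 5 (From witnesses to instances).** *Suppose that a method's index sequence always lies in a family with an $(s,D,\rho,\alpha)$-witness. Then, on some affine instance,*
$$\mathbb E\|F(y)\|\ge\frac{LR}{18\,s\lceil\alpha/\rho\rceil}.$$

The instance depends on $\Phi$ but not on $v$. We may therefore choose $v$ after the run, which is how the proof handles adaptive orders and caches.

**How the words obstruct faster convergence.** Write a set of $32h$ uncached letters twice, in two independent random orders. With probability at least $1/2$, no single order of $[n]$ can produce this word in $h$ passes, even after $h$ letters are changed. This gives a witness with $\rho^{-1}$ of order $(nr/h)^{1/4}$. Concatenating such witnesses gives total length $O(P)$. Taking $h$ of order $\min\{P/K,n/r\}$ produces the two terms of $\Gamma$.

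**Corollary 6 (Optimality in the stated models).** *Consider the dimension-free worst case under Assumption 1.*

*(a) For the parameters of Theorem 3(a), the minimax expected residual of $(P,K,r)$-methods is $\Theta(LR/\Gamma)$. For $n\ge4$, $0\le r\le n/2$, and any $K\ge1$, the least $P\ge1$ that gives expected residual at most $\varepsilon$ is*
$$\Theta\!\left(1+\min\left\{\frac{\kappa}{\sqrt{\bar r}},\ \frac{\kappa}{(n\bar r)^{1/4}}+\frac{\kappa^{4/3}}{(n\bar rK)^{1/3}}\right\}\right).$$

*(b) For a universal $C'$ and $C'(n+\sqrt n\,\kappa)\le Q\le n\kappa/C'$, the least number of sampling bits that gives expected residual at most $\varepsilon$ in $Q$ evaluations is $\Theta(\kappa\log(n\kappa/Q))$.*

*Proof.* Combine Theorems 3 and 4. For the pass count, replace $K$ by $\min\{K,P\}$ and solve $\Gamma\gtrsim\kappa$ for $P$. In (b), the range forces $\kappa\ge C'^2$ and $n\kappa/Q\ge C'$. For large $C'$, this absorbs the constants in Theorem 4(b). ∎

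## 5 Conclusion

Under Assumption 1, Zhou's rate requires random access to a constant fraction of the components per pass. When the indices are chosen in advance, it also requires order $\kappa\log\min\{n,\kappa\}$ sampling bits for large $n$ and $\kappa$. Corollary 6 gives the loss below either threshold.

The hard instances have very large dimension, and we have not optimized the large constants. Their components need not be monotone or individually $L$-Lipschitz, so the results do not determine the trade-offs for those smaller classes. Two other cases are not covered: a small cache that changes within a pass, and a short seed combined with indices computed from the responses.

## A Operator Facts and the Two Solvers

We use four standard facts about a maximally monotone $A$.

- The sum $F+A$ is maximally monotone.
- Both $J_A$ and $I-J_A$ are nonexpansive. Hence $\|x-J_A(x)\|\le\|x-z\|$ for every zero $z$ of $A$.
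- If $A$ is $\lambda$-strongly monotone, then $J_{\tau A}$ is $(1+\tau\lambda)^{-1}$-Lipschitz. Adding a constant $e$ to $A$ moves its zero by at most $\|e\|/\lambda$.
- A resolvent of $A+\lambda(I-c)$ is a resolvent of $A$ with a rescaled step and argument.

### A.1 Proof of Lemma 1

The stages and the tracking argument follow [19, Appendix B]. Write $q=2^S$, $\mu=L/q$, $\lambda_s=2^s\mu$, and $q_s=L/\lambda_s$ for $0\le s\le S$. Let $\Delta=\|x-z\|$. Start from $x_0=x$, $v_0=F(x)$, and $B_0=B+\mu(I-x_0)$.

At stage $s$, the operator $B_s$ is $\lambda_s$-strongly monotone. Put $e_s=v_s-F(x_s)$, let $z_s$ be the zero of $F+e_s+B_s$, and put $D_s=\|x_s-z_s\|_{L^2}$. A new batch of size $m$ defines
$$\widehat F(w)=v_s+\frac1m\sum_{j=1}^m\big(F_{i_j}(w)-F_{i_j}(x_s)\big).$$
Its conditional mean is $F(w)+e_s$. By pairwise independence, its conditional variance is at most $L^2\|w-x_s\|^2/m$.

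**One stage.** Set $\tau=1/(3L)$ and $m=2^{12}q_s$. Starting at $w=x_s$, perform $35q_s$ steps
$$y=J_{\tau B_s}(w-\tau\widehat F(w)),\qquad w^+=y-\tau\big(\widehat F'(y)-\widehat F(w)\big),$$
where $\widehat F$ and $\widehat F'$ use two new batches. Call the result $x_{s+1}$. We have
$$\|w^+-z_s\|^2=\|w-z_s\|^2-\|w-y\|^2+\|w^+-y\|^2-2\langle w-w^+,y-z_s\rangle.$$
Let $W,W^+,Y,Z$ be the second moments of $w-z_s$, $w^+-z_s$, $y-z_s$, and $w-y$.

Averaged over the second batch, $w-w^+$ lies in $\tau(F+e_s+B_s)(y)$. The expected inner product is therefore at least $Y/(3q_s)$. The variance bound gives
$$\mathbb E\|w^+-y\|^2\le\frac Z3+\frac{2}{3m}(W+Y+2D_s^2).$$
Using $Y+Z\ge W/2$ and $q_s\ge1$, we obtain
$$W^+\le\Big(1-\frac1{7q_s}\Big)W+\frac{D_s^2}{3072q_s}.$$
Since $e^{-5}+7/3072<1/64$, it follows that $\|x_{s+1}-z_s\|_{L^2}\le D_s/8$.

**Between stages.** For $s<S$, set $B_{s+1}=B_s+\lambda_s(I-x_{s+1})$. Set $v_{s+1}=\widehat F(x_{s+1})$, using a new batch of size $81q_s^2$. From $\|x_{s+1}-x_s\|_{L^2}\le9D_s/8$ we get $\|e_{s+1}-e_s\|_{L^2}\le\lambda_sD_s/8$.

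The new regularizer moves the zero to a point no farther from $x_{s+1}$ than $z_s$ is. The change in $e_s$ then moves it by at most $\|e_{s+1}-e_s\|/(2\lambda_s)$. Thus $D_{s+1}\le D_s/8+D_s/16$. Also $D_0\le\Delta$. With $x'=x_{S+1}$, summation gives
$$D_s\le4^{-s}\Delta,\qquad \|e_S\|_{L^2}\le\frac{\mu\Delta}4,\qquad \|x'-x_s\|_{L^2}\le\frac32\,4^{-s}\Delta.$$

**Output.** Write $B_S=B+\mathcal R$, where $\mathcal R(u)=\mu(u-x_0)+\sum_{s<S}\lambda_s(u-x_{s+1})$. This map is $L$-Lipschitz, and $\|\mathcal R(x')\|_{L^2}\le9\mu\Delta/4$. Return
$$y=J_{B_S/L}(x'-F(x')/L),\qquad g=L(x'-y)-F(x')-\mathcal R(y)\in B(y).$$
The resolvent is $\frac12$-Lipschitz, so $\|y-z_S\|\le\|x'-z_S\|+\|e_S\|/(2L)$. Since $L\|x'-z_S\|_{L^2}\le\mu\Delta/8$, we get $L\|x'-y\|_{L^2}\le3\mu\Delta/8$. Hence
$$\|F(y)+g\|_{L^2}\le3L\|x'-y\|_{L^2}+\|\mathcal R(x')\|_{L^2}\le4\mu\Delta.$$
Stage $s$ uses $O(q_s)$ batches and $O(q_s^2)$ indices. Both sums are geometric. ∎

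### A.2 Proof of Lemma 2

Translate so that $u_0=0$. Define
$$z_j=J_{(F+G)/\gamma}(c_j),\qquad e_j=\frac{a_j}j+\gamma(y_j-c_j),\qquad d_j=\frac{a_j-a_{j-1}}j.$$
The routine guarantees $\|e_j\|_{L^2}\le\theta\|x_j-z_j\|_{L^2}$. Strong monotonicity gives $\gamma\|y_j-z_j\|\le\|e_j\|$. These bounds show inductively that all the vectors have finite second moments. Since $\gamma(x_j-y_j)=d_j-e_j$,
$$\|e_j\|_{L^2}\le\tfrac14\big(\|d_j\|_{L^2}+2\|e_j\|_{L^2}\big),\qquad\text{so}\qquad\|e_j\|_{L^2}\le\tfrac12\|d_j\|_{L^2}.$$

Put $p_j=jy_j-(j-1)y_{j-1}=(je_j-a_j)/\gamma$. Monotonicity of $F+G$ between $y_j$ and $y_{j-1}$, multiplied by $j(j-1)$, reads
$$\langle a_j,p_j-y_j\rangle-\langle a_{j-1},p_j-y_{j-1}\rangle\ge0.$$
For $j=1$ this holds with equality. Therefore $V_j=\frac12\|a_j\|^2+\gamma\langle a_j,y_j\rangle$ satisfies
$$V_j-V_{j-1}\le j^2\big(\langle d_j,e_j\rangle-\tfrac12\|d_j\|^2\big).$$
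The right side has nonpositive expectation, so $\mathbb EV_M\le0$. Monotonicity also gives $\langle a_M,y_M\rangle\ge\langle a_M,u^*\rangle\ge-R\|a_M\|$. Thus $\|a_M\|_{L^2}\le2\gamma R$. ∎

## B Proof of the Upper Bound

### B.1 Passes, orders, and caches

Set $M=\lfloor(P+1)/4\rfloor\ge P/6$ and $h=\lceil M/K\rceil\le2P/K$. Put
$$k=\max\Big\{r,\sqrt{n\bar r/(2h)}\Big\}\le n/2.$$
Then $\Gamma=O(P\max\{1,\sqrt k\})$. If $k<C_0$, the deterministic routine and Lemma 2 prove the claim. Otherwise use Lemma 1 with the largest $q$ satisfying $C_0q^2\le k$.

Divide the $M$ calls into at most $K$ consecutive groups of at most $h$ calls. Within a group, call an entry a *repeat* if its value occurs earlier in the same list or in an earlier list of the group. Draw the lists successively. Each has independent uniform entries, conditioned on containing at most $r$ repeats.

Given the earlier lists, this condition has probability at least $1/2$. It is automatic if $k=r$. Otherwise the expected number of repeats is at most $hk^2/n=\bar r/2$, and Markov's inequality applies. Each call is therefore a $(4\sqrt2L/q)$-routine, conditionally on the earlier lists. Lemma 2 gives residual $O(LR/(P\sqrt k))=O(LR/\Gamma)$.

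The lists do not depend on the responses, so those of a group can be drawn before the group starts. Order the components by first occurrence in these lists, and append the remaining components in uniformly random order. The construction is invariant under relabeling of $[n]$, so the resulting order is uniform.

For each call, cache the values of its repeats. Its other entries are first occurrences and appear in the chosen order. Its list thus takes one pass with at most $2k\le n$ evaluations. The full evaluations take three more passes per call, and only two in the last call. The total is $4M-1\le P$. This proves Theorem 3(a). ∎

### B.2 Random bits

Put $C_1=3+4C_0$ and $M=\lfloor Q/(C_1n)\rfloor$. Let $q$ be the least power of two that is at least $46\kappa/M$. For $C\ge184C_1$, the range of $Q$ gives $1\le M\le\kappa$ and
$$q\le92\kappa/M\le184C_1n\kappa/Q\le\sqrt n.$$

Partition $[n]$ into $q^2$ sets $I_j$ of size at most $2n/q^2$, and put $\widetilde F_j=(q^2/n)\sum_{i\in I_j}F_i$. These components have mean $F$. By Cauchy–Schwarz, their mean-square Lipschitz constant is at most $\sqrt2L$. Apply Lemmas 1 and 2 to them. Each outer step costs at most $C_1n$ original evaluations, and the final residual is at most $32\sqrt2LR/(Mq)\le\varepsilon$.

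To draw a batch, take a field of size $2^t$ with $C_0q^2\le2^t<2C_0q^2$. Fix distinct elements $\xi_1,\xi_2,\dots$ and draw uniform $a,a'$. The values $a+a'\xi_j$ are uniform and pairwise independent. Keep the first $2\log_2q$ bits of each as an index. The total number of bits is at most $2tC_0qM=O(\kappa\log(n\kappa/Q))$. This proves Theorem 3(b). ∎

## C Proof of the Lower Bound

### C.1 The chain built from a witness

We begin the proof of Proposition 5. Put $\ell=\lceil\alpha/\rho\rceil$ and $m=s\ell$. Remove from $\Phi$ all parts of degree below $D$. This changes none of the functions $\psi$, and afterwards
$$\|\mathsf T_{1/\ell}\Phi\|\le\alpha^{-D}\|\mathsf T_\rho\Phi\|\le1.$$
Let $\mathcal H$ be the Euclidean space of functions on $[n]^s$ with values in the target space of $(1,\Phi)$. Put $f=\mathsf T_{1/\ell}(1,\Phi)\in\mathcal H$, so that $\|f\|\le\sqrt2$.

The operators $N_{k,i}=E_{k,i}-E_k$ on $\mathcal H$ satisfy
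$$\sum_iN_{k,i}=0,\qquad \frac1n\sum_i\|N_{k,i}g\|^2=\|g-E_kg\|^2\le\|g\|^2,\tag{2}$$
$$E_kN_{k,i}=N_{k,i},\qquad N_{k,i}E_k=0,\qquad N_{k,i}N_{k,j}=0.\tag{3}$$
For $x=(x_0,\dots,x_m)\in\mathcal H^{m+1}$, define $\beta=(f,0,\dots,0)$ and
$$(S_ix)_0=0,\qquad (S_ix)_t=(I+N_{\lceil t/\ell\rceil,i})x_{t-1},\qquad F_i^0(x)=x-S_ix-\beta.$$

By (2), the mean $S$ of the $S_i$ is the plain block shift. Thus the mean operator $F^0$ is monotone. Its zero $(f,\dots,f)$ has norm at most $R_0=\sqrt{2(m+1)}$. Moreover,
$$\frac1n\sum_i\|(I-S_i)x\|^2=\|(I-S)x\|^2+\frac1n\sum_i\|(S_i-S)x\|^2\le5\|x\|^2.$$
Assumption 1 therefore holds with $L_0=\sqrt5$ and $R_0$.

For an index sequence $\iota$, let $\mathcal K(\iota)$ be the span of the vectors $S_{u_t}\cdots S_{u_1}\beta$, where $u$ ranges over all subsequences of $\iota$, including the empty one.

**Lemma 7.** *If $\iota\in\mathcal S$ and $x\in\mathcal K(\iota)$, then $\|F^0(x)\|\ge1/R_0$.*

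*Proof.* Take $v$ and $\psi$ for $\iota$, and define $\Lambda(g)=\mathbb E_w\langle(1,-v),g(w)\rangle$ on $\mathcal H$. Then $\|\Lambda\|\le\sqrt2$ and $\Lambda(f)=1-\mathbb E\psi=1$.

Only subsequences $u$ of length $m$ contribute to the block $x_m$. Let $I_k=\{(k-1)\ell+1,\dots,k\ell\}$. By (3), the contribution of $u$ is
$$g_u=\prod_{k=1}^s\Big(I+\sum_{t\in I_k}N_{k,u_t}\Big)f.$$
Operators acting on different variables commute, and (3) gives
$$E_k\Big(I+\sum_{t\in I_k}N_{k,u_t}\Big)\Big(E_k+\frac{I-E_k}\ell\Big)=\frac1\ell\sum_{t\in I_k}E_{k,u_t}.$$
Hence $\Lambda(g_u)$ is the average of $1-\psi(u_{t_1},\dots,u_{t_s})$ over $t_k\in I_k$. Each such word is a subsequence of $\iota$, so the average is zero. Thus $\Lambda(x_m)=0$.

Telescoping now gives
$$\sum_{t=0}^m\Lambda\big(F^0(x)_t\big)=\Lambda(x_m)-\Lambda(f)=-1,$$
and Cauchy–Schwarz proves the claim. ∎

### C.2 Removing the span restriction

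Identify $\mathcal H^{m+1}$ isometrically with $\mathbb R^{d_0}$, and put $d_1=2(Q+1)d_0$. On $d_0\times d_1$ matrices with the Frobenius norm, define
$$\widehat F_i(X)=(I-S_i)X-\beta e_1^\top,\qquad F_i^U(x)=U\widehat F_i(U^{-1}x),$$
where $U$ is a Haar-random orthogonal map of the matrix space. Every $F^U$ satisfies Assumption 1 with $L_0,R_0$.

Fix the method's internal randomness, and let $Z_1,\dots,Z_{Q+1}$ be independent standard Gaussian matrices. We generate $U$ as the method runs, maintaining a subspace $V$ on which it is already defined. Initially $V=\{0\}$. For the $j$th query $(i,x)$, do the following.

1. If $x\notin UV$, take the normalized component of $x$ orthogonal to $UV$. Declare its preimage to be the normalized component of $Z_j$ orthogonal to $V$. Add $Z_j$ to $V$.
2. Now $U^{-1}x\in V$ and $Y=\widehat F_i(U^{-1}x)$ are determined. If $Y\notin V$, map its normalized component orthogonal to $V$ to a uniform unit vector orthogonal to $UV$, and add $Y$ to $V$. Return $UY$.

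Apply step 1 to the output using $Z_{Q+1}$, and then complete $U$ uniformly. Given its revealed values, a Haar map is a uniform isometry from $V^\perp$ onto $(UV)^\perp$. Each step therefore samples from the correct conditional law, and $U$ is Haar distributed.

Let $p\in\mathbb R^{d_1}$ be the projection of $e_1$ onto $\bigcap_j\ker Z_j$. This is a uniformly random subspace of dimension $d_1/2$. Hence $p\ne0$ almost surely, and $\mathbb E\|p\|\ge\mathbb E\|p\|^2=1/2$.

We claim that $Xp\in\mathcal K(\iota)$ for every $X\in V$, where $\iota$ is the index sequence so far. Step 1 preserves this because $Z_jp=0$. Step 2 appends $i$ to $\iota$ and preserves it because
$$\widehat F_i(X)p=(I-S_i)Xp-\|p\|^2\beta.$$
For the output $y=UX$, Lemma 7 now gives
$$\|F^U(y)\|\ge\frac{\|\widehat F(X)p\|}{\|p\|}=\|p\|\,\Big\|F^0\Big(\frac{Xp}{\|p\|^2}\Big)\Big\|\ge\frac{\|p\|}{R_0}.$$
Averaging shows that, for some fixed $U$, the expected residual is at least
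$$\frac1{2R_0}=\frac{L_0R_0}{4\sqrt5\,(m+1)}\ge\frac{L_0R_0}{18m}.$$
Rescaling the domain and the values replaces $L_0,R_0$ by $L,R$. This proves Proposition 5. ∎

### C.3 A witness for passes with one order

An *$h$-phase* is a concatenation of at most $h$ passes that share an order and have caches of size at most $r$.

**Lemma 8.** *Let $h,r\ge1$ and $2^{14}hr\le n$. The family of all $h$-phases has a $(64h,h,\rho,15)$-witness with $\rho=\frac14(h/(nr))^{1/4}$.*

*Proof.* Put $m=32h$.

**Scrambled words.** For an $m$-element set $A\subseteq[n]$, consider words made of two orderings of $A$, one after the other. Call such a word *scrambled* if, for every $A_0\subset A$ of size $m/2$, the binary string recording membership in $A_0$ changes value more than $4h$ times.

At least half of these words are scrambled. Indeed, at most $2(16e)^{m/8}\le2\cdot2^{0.69m}$ binary strings of length $2m$ have at most $m/8$ changes. Fix one with $m/2$ ones in each half. For independent uniform orderings, its halves select the same subset with probability $\binom m{m/2}^{-1}\le(m+1)2^{-m}$. The union bound is $2(m+1)2^{-0.31m}<1/2$.

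Let $\mu_A$ be the density of a uniform ordering of $A$, and let $\sigma_A$ be the density of a uniform scrambled word on $A$. Both are taken relative to uniform words. Then
$$0\le\sigma_A\le2\,\mu_A\otimes\mu_A.\tag{4}$$

Fix a phase and let $\mathcal C$ be the union of its caches, so that $|\mathcal C|\le hr$. We claim that a scrambled word on a set $A$ disjoint from $\mathcal C$ differs in more than $h$ positions from every length-$2m$ subsequence of the phase.

Otherwise, deleting at most $h$ of its letters leaves at most $h$ runs that are nondecreasing in the order of the phase. Let $A_0$ be the first half of $A$ in that order. The shortened membership string has at most $2h-1$ changes. Restoring the deleted letters adds at most $2h$, a contradiction.

**One map for all caches.** Let $A$ be a uniform $m$-element subset of $[n]$. Define $\Psi=(\Psi_B)_{B\subseteq[n]}$ by
$$\Psi_B=r^{|B|/2}\,\mathbb E_A\big[\mathbf 1\{B\subseteq A\}\,\sigma_A\big].$$
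The probability $p_{\mathcal C}$ that $A$ avoids $\mathcal C$ is at least $(1-2hr/n)^m\ge e^{-h/2}$. Inclusion–exclusion gives
$$\nu:=\mathbb E_A[\sigma_A\mid A\cap\mathcal C=\emptyset]=p_{\mathcal C}^{-1}\sum_{B\subseteq\mathcal C}(-1)^{|B|}r^{-|B|/2}\Psi_B.$$
The coefficient vector has squared norm $p_{\mathcal C}^{-2}(1+1/r)^{|\mathcal C|}\le e^{2h}$. Thus $\nu=e^h\langle v,\Psi\rangle$ with $\|v\|\le1$.

**The norm.** Let $A'$ be an independent copy of $A$ and put $t=|A\cap A'|$. By (4) and positivity,
$$\|\mathsf T_{2\rho}\Psi\|^2\le4\,\mathbb E\big[(1+r)^t\langle\mathsf T_{2\rho}\mu_A,\mathsf T_{2\rho}\mu_{A'}\rangle^2\big].$$
Put $\eta=4n\rho^2$. For fixed $A,A'$ and independent uniform orderings $a,a'$ of them, the inner product equals
$$\mathbb E\prod_{j=1}^m\big(1-4\rho^2+\eta\mathbf 1\{a_j=a'_j\}\big).$$
Any $j$ specified common letters occupy the same positions in both orderings with probability $(m-j)!/m!\le(e/m)^j$. Expanding the product therefore bounds the inner product by $(1+e\eta/m)^t$.

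Both $m$ and $\eta$ are at most $\frac14\sqrt{nh/r}$. Hence
$$z:=(1+r)(1+e\eta/m)^2\le2nh/m^2.$$
Since $\mathbb E\binom tj\le\binom mj(m/n)^j$, we have $\mathbb Ez^t\le(1+zm/n)^m\le e^{2h}$. Thus $\|\mathsf T_{2\rho}\Psi\|\le2e^h$.

**Removing low degrees.** Let $\chi(x)=\prod_{j=1}^h(1-x/j)$. Then $\chi(0)=1$, $\chi$ vanishes at $1,\dots,h$, and $|\chi(j)|=\binom{j-1}h\le2^j$ for integers $j>h$. Define
$$\Phi=-e^h\chi(\mathcal L)(\Psi-\mathbb E\Psi).$$
Comparing parts of each degree gives $\|\mathsf T_\rho\Phi\|\le e^h\|\mathsf T_{2\rho}\Psi\|\le2e^{2h}\le15^h$.

Since $\nu$ has mean one, $\psi=\langle v,\Phi\rangle=1-\chi(\mathcal L)\nu$. This function has no part of degree at most $h$. The operator $\chi(\mathcal L)$ is a linear combination of products of at most $h$ operators $E_k$. Hence the value of $\chi(\mathcal L)\nu$ at a word depends only on values of $\nu$ within Hamming distance $h$. At a subsequence of the phase these all vanish, by the claim above. So $\psi=1$ there. ∎

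Large caches need only a simpler witness.

**Lemma 9.** *For $n\ge4$ and $r\le n/2$, the family of single passes has a $(3,1,n^{-1/2},15)$-witness.*

*Proof.* For each word $u=(a,a',a)$ with $a\ne a'$, put $\delta_u(w)=n^3\mathbf 1\{w=u\}$ and $\Phi_u=\frac3n(1-\delta_u)$. With $\rho=n^{-1/2}$,
$$\|\mathsf T_\rho(1-\delta_u)\|^2=(1+(n-1)\rho^2)^3-1\le7,$$
so $\|\mathsf T_\rho\Phi\|^2\le63$.

Given a pass, let $W$ be the set of these words whose letters are uncached. None is a subsequence of the pass, and $|W|\ge n^2/8$. The vector $v=n\mathbf 1_W/(3|W|)$ has norm at most one. The function $\langle v,\Phi\rangle=1-|W|^{-1}\sum_{u\in W}\delta_u$ has mean zero and equals one on all subsequences. ∎

### C.4 Concatenating witnesses

**Lemma 10.** *If $\mathcal S$ has an $(s,D,\rho,\alpha)$-witness, then the concatenations of $H$ members of $\mathcal S$ have a $(2Hs,HD,\rho,16\alpha^2)$-witness.*

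*Proof.* Let $\psi_1,\dots,\psi_H$ be the functions for the $H$ pieces, and put $\psi_p=\psi_H$ for $p>H$. Split a word into blocks $w^1,\dots,w^{2H}\in[n]^s$. For $B\subseteq[2H]$, set $p(k)=1+|B\cap[k-1]|$ and
$$t_B(w)=\prod_{k\in B}\big(1-\psi_{p(k)}(w^k)\big)\prod_{k\notin B}\psi_{p(k)}(w^k).$$
Summing over the membership of $2H$, then of $2H-1$, and so on gives $\sum_Bt_B=1$.

Put $\psi=\sum_{|B|<H}t_B$. Each term has more than $H$ factors $\psi_p$ in disjoint sets of variables. Hence $\psi$ has no part of degree below $HD$.

Suppose that $|B|\ge H$ and $t_B(w)\ne0$. Let $k_1<\dots<k_H$ be the first elements of $B$. Then $\psi_p(w^{k_p})\ne1$, so $w^{k_p}$ is not a subsequence of piece $p$. By induction on $p$, any embedding of $w$ in the concatenation places the last letter of $w^{k_p}$ after piece $p$. This is impossible for $p=H$. Therefore $\psi=1$ on every subsequence of the concatenation.

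Each factor of $t_B$ is the inner product of $(1,\Phi(w^k))$ with a vector of norm at most $\sqrt2$, and there are at most $4^H$ terms. Thus $\psi=\langle v,\Phi'\rangle$ with $\|v\|\le1$, where
$$\Phi'(w)=8^H\bigotimes_{k=1}^{2H}\big(1,\Phi(w^k)\big).$$
Finally, $\|\mathsf T_\rho\Phi'\|\le8^H(1+\alpha^{2D})^H\le(16\alpha^2)^{HD}$. ∎

### C.5 Proof of Theorem 4

**Part (a).** A method without a cache is also a method with $r=1$, so assume $r\ge1$.

If $2^{14}r>n$, apply Lemma 9, Lemma 10 with $H=P$, and Proposition 5. The expected residual is $\Omega(LR/(P\sqrt n))$. This is $\Omega(LR/\Gamma)$ because $n=O(r)$.

Otherwise, put
$$h=\min\big\{\lfloor P/K\rfloor,\ \lfloor n/(2^{14}r)\rfloor\big\}\ge1.$$
The index sequence splits into at most $K+P/h\le2P/h$ phases of at most $h$ passes. Pad with empty phases to obtain $H=\lfloor2P/h\rfloor$ of them. Lemmas 8 and 10 give a witness of length $128Hh\le256P$, with $\alpha=3600$ and $\rho^{-1}=4(nr/h)^{1/4}$. Since $1/h\le2K/P+2^{15}r/n$,
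$$\rho^{-1}=O\big((nrK/P)^{1/4}+\sqrt r\big)=O(\Gamma/P).$$
Proposition 5 gives the claim.

**Part (b).** Put $s=\lfloor\kappa/20\rfloor\ge\kappa/40$. Let $W\subseteq[n]^s$ contain the subsequences of all sequences in the method's list. Its density $p=|W|/n^s$ satisfies
$$p\le2^b\binom Qsn^{-s}\le2^b\Big(\frac{eQ}{sn}\Big)^s.$$
Suppose that $p\le1/2$. The function $(\mathbf 1_W-p)/(1-p)$ has mean zero, equals one on $W$, and has squared norm $p/(1-p)\le1$. It is therefore an $(s,1,1,1)$-witness. Proposition 5 gives expected residual at least $LR/(18s)>\varepsilon$, a contradiction.

Hence $p>1/2$, and so $b+1>s\log_2(sn/(eQ))$. This implies the stated bound when $n\kappa\ge40eQ$. Otherwise the bound is trivial. ∎
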